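# On the Optimality of Sorting for Ranking Recovery up to a Number of Swaps

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks which estimate of a ranking, computed from noisy data, can be repaired with the fewest swaps. The data vector is exchangeable, the noise is i.i.d. and log-concave (e.g., Gaussian), and a swap may exchange any two items, so the distortion is the Cayley distance. First, it is proved that sorting the observations is exactly optimal, for every dimension, data distribution and number of allowed swaps. The classical interchange argument does not apply to this distance, and the proof rests instead on a new rearrangement inequality for totally positive matrices. Then, this property is shown to characterize the Cayley distance among the metrics that add over cycles. For the Hamming distance, this corrects an optimality claim of [Jeong, ISIT 2022]: sorting is optimal for all data distributions if and only if the threshold ℓ is at most two or at least the dimension. For every ℓ ≥ 2, however, sorting with threshold 2ℓ − 2 does at least as well as any decoder with threshold ℓ.**

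## I. Introduction

Suppose that $n$ items are arranged according to noisy measurements of their values, and that the arrangement is later repaired by exchanging two items at a time. The smallest number of exchanges needed is the *Cayley distance* between the estimated and the true ranking. Which arrangement is most likely to be repairable with $\ell$ exchanges?

This is an instance of the approximate ranking recovery problem of Jeong, Cardone and Dytso [1]. The obvious candidate is the *linear decoder*, which sorts the observations. Theorem 1 of [1] asserts that, under Gaussian noise, it is optimal for every distance. That assertion is too strong: it fails for the Hamming distance with four items (see Example 2). The Cayley distance would seem likely to behave in the same way. It is within a factor of two of the Hamming distance, and it also ignores how far an item is from its place.

We prove (see Section III) that sorting is nevertheless exactly optimal for the Cayley distance, under any i.i.d. log-concave noise. The number of swaps that it needs is stochastically smallest among all decoders, even conditionally on the observation. We then show (see Section IV) that, up to scaling, no other metric that adds over cycles has this property. Together, these results determine the dimensions and thresholds at which sorting is optimal for the Hamming distance.

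### A. Related Work

For exact recovery under Gaussian noise, the optimality and the error probability of the linear decoder were studied in [2], [3]. The closest general result is due to Eaton [4]; see also [5]. It shows that sorting is optimal if the likelihood is decreasing in transposition and the loss never increases when a wrongly ordered pair is put in order. This covers exact recovery and the Kendall's tau distance. The Cayley distance violates the condition on the loss (see Example 1), and the condition on the likelihood is too weak to give our result (see Remark 1).

In general models, a Bayesian point estimate of a permutation is sought by greedy search [6]. The posterior that arises here is a mixture of one-dimensional planted matching posteriors, whose marginals were studied in [7].

Inequalities between monomials and between permanents of totally positive matrices appear in [8], [9]. For zero-one matrices of staircase shape (Ferrers boards), cycle counts were studied in [10], [11], with permuted columns allowed in [10]. Linz and Yan [12] found the permutations on such a board that have the fewest and the most derangements, which corresponds to the Hamming distance with $\ell=n-1$. Our counterexamples use a board of this kind. The tail exchange in Lemma 1 adapts the device of Karlin and McGregor [13] and of Gessel and Viennot [14]. To our knowledge, the inequality in Lemma 2 is new.

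## II. Notation and Problem Formulation

### A. Notation and Definitions

We write $[1:n]=\{1,\dots,n\}$, with $n\ge2$. If $\mathbf x\in\mathbb R^n$ has distinct entries, then $x_{i:n}$ is its $i$-th smallest entry, and its ranking $\mathbf{r_x}$ is the permutation with $x_i=x_{\mathbf{r_x}(i):n}$. The rankings form the symmetric group $\mathcal R_n$, with identity $\mathrm{id}$ and product $(\pi\tau)(i)=\pi(\tau(i))$. The number of cycles of $\pi$, fixed points included, is $\mathrm{cyc}(\pi)$. For an $n\times n$ matrix $A$, a permutation $\pi$ and a word $i_0i_1\cdots i_k$, we set

$$A(\pi)=\prod_{i=1}^nA_{i,\pi(i)},\qquad A[i_0i_1\cdots i_k]=\prod_{j=1}^kA_{i_{j-1},i_j}.$$

**Definition 1.** *The Cayley distance $\mathsf d_C(\pi,\tau)$ is the least number of transpositions that turn $\tau$ into $\pi$. Equivalently [15, Ch. 6],*

$$\mathsf d_C(\pi,\tau)=n-\mathrm{cyc}(\tau^{-1}\pi).$$

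*The Hamming distance is $\mathsf d_H(\pi,\tau)=|\{i:\pi(i)\ne\tau(i)\}|$.*

**Example 1.** *Let the true ranking be $(1,2,3)$. The estimate $(3,2,1)$ is at Cayley distance one. Putting its first two items in the correct order gives $(2,3,1)$, which is at distance two.*

**Definition 2.** *Let $w:\{1,2,\dots\}\to[0,\infty)$ with $w(1)=0$, and let*

$$\mathsf d_w(\pi,\tau)=\sum_{\text{cycles }\mathcal C\text{ of }\tau^{-1}\pi}w(|\mathcal C|).$$

*We call $\mathsf d_w$ a cycle-additive metric if it is a metric on $\mathcal R_n$ for every $n$.*

Such a metric ignores the labels of both items and ranks, and errors on disjoint sets of items add up. The choice $w(k)=k-1$ gives $\mathsf d_C$, and the choice $w(k)=k$ for $k\geq2$ gives $\mathsf d_H$.

**Definition 3.** *A nonnegative matrix $A$ is totally positive of order two (TP2) if $A_{ij}A_{i'j'}\ge A_{ij'}A_{i'j}$ whenever $i<i'$ and $j<j'$. It is strictly TP2 if its entries are positive and all these inequalities are strict.*

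### B. Preliminaries and Known Results

We observe

$$\mathbf Y=\mathbf X+\mathbf N,\tag{1}$$

where $\mathbf X\in\mathbb R^n$ is exchangeable and has distinct entries almost surely. The noise $\mathbf N$ is independent of $\mathbf X$, and its entries are i.i.d. with a log-concave density $f$. By *Gaussian noise* we mean $\mathbf N\sim\mathcal N(\mathbf 0_n,\sigma^2I_n)$, with an arbitrary fixed $\sigma>0$.

By exchangeability, $\mathbf{r_X}$ is uniform and independent of $\mathbf S=(X_{1:n},\dots,X_{n:n})$. Define $A^{\mathbf y,\mathbf s}_{ij}=f(y_{i:n}-s_j)$. Bayes' rule gives

$$f_{\mathbf Y}(\mathbf y)\Pr(\mathbf{r_X}=\pi\,\mathbf{r_y}\mid\mathbf Y=\mathbf y)=\frac1{n!}\,\mathbb E\big[A^{\mathbf y,\mathbf S}(\pi)\big].\tag{2}$$

We use this version of the posterior throughout. We only consider $\mathbf y$ with distinct entries and $f_{\mathbf Y}(\mathbf y)>0$, which excludes an event of probability zero.

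The matrix $A^{\mathbf y,\mathbf s}$ is TP2. Indeed, if $y<y'$ and $s<s'$, then $y-s$ and $y'-s'$ lie between $y-s'$ and $y'-s$, and the two pairs have the same sum. Log-concavity therefore gives

$$f(y-s)f(y'-s')\ge f(y-s')f(y'-s).$$

For Gaussian noise, $A^{\mathbf y,\mathbf s}$ is strictly TP2.

### C. Optimal Decoding up to a Distortion

A decoder is a measurable map $\phi:\mathbb R^n\to\mathcal R_n$, and the linear decoder is $\phi_{\rm lin}(\mathbf y)=\mathbf{r_y}$. As in [1], a decoder is *optimal* for a distance $\mathsf d$ and a threshold $\ell$ if it minimizes

$$P_e(\phi,\mathsf d,\ell)=\Pr\big(\mathsf d(\mathbf{r_X},\phi(\mathbf Y))>\ell\big).$$

The posterior mass of the ball with center $\tau$ is

$$p_{\mathbf y}(\tau,\mathsf d,\ell)=\Pr\big(\mathsf d(\mathbf{r_X},\tau)\le\ell\mid\mathbf Y=\mathbf y\big),$$

so that

$$P_e(\phi,\mathsf d,\ell)=1-\mathbb E\big[p_{\mathbf Y}(\phi(\mathbf Y),\mathsf d,\ell)\big].\tag{3}$$

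Hence, an optimal decoder must almost surely select a ball of *largest posterior mass*. Lemma 1 of [1] only requires the ball to contain the most likely ranking, which is not sufficient. The low-noise analysis in [1, Section IV] concerns $\phi_{\rm lin}$ alone and does not depend on that lemma.

## III. Optimal Decoder for the Cayley Distance

We compare balls whose centers differ by one transposition. A transposition merges two cycles or splits one, so the comparison leads to a signed sum over pairs of walks. Our first lemma performs the cancellation in this sum.

For $\mathcal V\subseteq[1:n]$, let $\mathcal L(\mathcal V)$ be the set of ordered pairs $(P,Q)$ of possibly empty words whose concatenation lists each element of $\mathcal V$ exactly once.

**Lemma 1.** *Let $M$ be an $n\times n$ matrix whose $m$-th row and $m$-th column consist of ones, and let $B_{ij}=M_{ij}-1$. For $a\neq m$ and $\mathcal V\subseteq[1:n]\setminus\{a,m\}$, define*

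$$\Delta(\mathcal V)=\sum_{(P,Q)\in\mathcal L(\mathcal V)}\Big(M[aPa]\,M[mQm]-M[aPm]\,M[mQa]\Big).$$

*Then,*

$$\Delta(\mathcal V)=\sum_{(P,Q)\in\mathcal L(\mathcal V)}B[aPa]\,M[mQm].\tag{4}$$

*Proof:* The terms of $\Delta(\mathcal V)$ are indexed by pairs of walks $(aPx,\,mQx')$ with $\{x,x'\}=\{a,m\}$. The sign is positive if $x=a$ and negative otherwise.

The first step of the second walk has weight one, and we mark it as *free*. For every other step $i\to j$, we expand $M_{ij}=1+B_{ij}$ and mark the step as either *free* (weight $1$) or *bound* (weight $B_{ij}$). Thus $\Delta(\mathcal V)$ is a signed sum over marked pairs of walks.

Consider a marked pair whose first walk has a free step. Write the pair as $(UT,\,mT')$, where the step from the last letter of $U$ to the first letter of $T$ is the earliest free step of the first walk. Map it to

$$(UT',\,mT),$$

with both junction steps free and all other marks retained. The new pair has the same bound steps, and hence the same weight. Its endpoints are exchanged, so it has the opposite sign. The earliest free step of its first walk again follows $U$, so the map is an involution. All these terms therefore cancel.

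In the remaining terms, every step of the first walk is bound. Those with $x=m$ vanish, because the $m$-th column of $B$ is zero. For $x=a$, the first walk has weight $B[aPa]$, and summing over the marks of the second walk restores $M[mQm]$. This gives (4). ■

The next lemma is the rearrangement inequality. For $c\in\mathcal R_n$ and an integer $k\ge0$, let

$$W_A(c,k)=\sum_{\pi:\ \mathsf d_C(\pi,c)\le k}A(\pi).$$

**Lemma 2.** *If $A$ is an $n\times n$ TP2 matrix, then for all $c$ and $k$,*

$$W_A(c,k)\le W_A(\mathrm{id},k).\tag{5}$$

*The inequality is strict if $A$ is strictly TP2, $c\ne\mathrm{id}$ and $k\le n-2$.*

*Proof:* For $k\ge n-1$ both balls equal $\mathcal R_n$, so let $k\le n-2$.

We may assume that $A$ has positive entries. Indeed, the matrix $G_{ij}=\epsilon^{(i-j)^2}$ is TP2 for $0<\epsilon<1$. If $A\neq0$, then $GAG$ has positive entries, is TP2 by the Cauchy–Binet formula, and tends to $A$ as $\epsilon\to0$.

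Let $c\ne\mathrm{id}$, let $m$ be the largest index with $c(m)\ne m$, and let $a=c^{-1}(m)<m$. Let $t$ be the transposition of $a$ and $m$, and set $c'=ct$. Then $c'$ fixes $m,\dots,n$ and permutes $[1:m-1]$. Repeating this step leads to $\mathrm{id}$, so it suffices to prove that $W_A(c,k)\le W_A(c',k)$, with strict inequality when $A$ is strictly TP2.

We first normalize $A$ by replacing $A_{ij}$ with $A_{ij}A_{mm}/(A_{im}A_{mj})$. This multiplies every $A(\pi)$ by the same positive constant and preserves the signs of the minors. The $m$-th row and column now consist of ones. Let $\eta_i=\operatorname{sgn}(i-m)$. For $i,j\ne m$, the TP2 inequality on rows $\{i,m\}$ and columns $\{j,m\}$ reads

$$\eta_i\eta_j(A_{ij}-1)\ge0.$$

Set $M_{ij}=A_{i,c'(j)}$ and $B_{ij}=M_{ij}-1$. Since $c'(m)=m$, the matrix $M$ satisfies the assumption of Lemma 1. Since $\eta_{c'(j)}=\eta_j$, we also have

$$\eta_i\eta_jB_{ij}\ge0\qquad\text{for all }i,j\ne m.\tag{6}$$

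Along a closed walk that avoids $m$, the factors $\eta_i\eta_j$ multiply to one. Hence (6) gives $B[aPa]\ge0$ for every word $P$ that avoids $m$. By Lemma 1,

$$\Delta(\mathcal V)\ge0\qquad\text{for all }\mathcal V\subseteq[1:n]\setminus\{a,m\}.\tag{7}$$

Next, we substitute $\pi=c'\theta$. Then $A(\pi)=M(\theta)$ and $c^{-1}\pi=t\theta$, so

$$W_A(c',k)-W_A(c,k)=\sum_{\theta\in\mathcal R_n}M(\theta)\Big(\mathbb 1_{\{\mathrm{cyc}(\theta)\ge n-k\}}-\mathbb 1_{\{\mathrm{cyc}(t\theta)\ge n-k\}}\Big).$$

Multiplication by $t$ merges the cycles through $a$ and $m$ if they are different, and splits their common cycle otherwise. The difference of indicators is therefore nonzero in only two cases:

- It is $+1$ if $a$ and $m$ lie in different cycles and $\mathrm{cyc}(\theta)=n-k$. These cycles are $(aP)$ and $(mQ)$ for a unique pair $(P,Q)$, and their weight is $M[aPa]M[mQm]$.
- It is $-1$ if $a$ and $m$ lie in the same cycle and $\mathrm{cyc}(\theta)=n-k-1$. This cycle is $(aPmQ)$ for a unique pair $(P,Q)$, and its weight is $M[aPm]M[mQa]$.

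In both cases, exactly $n-k-2$ cycles of $\theta$ avoid $\{a,m\}$. Grouping the terms by the set $\mathcal V$ of letters of $P$ and $Q$, we obtain

$$W_A(c',k)-W_A(c,k)=\sum_{\mathcal V}\Delta(\mathcal V)\sum_{\rho}\prod_{i\notin\mathcal V\cup\{a,m\}}M_{i,\rho(i)}.\tag{8}$$

Here $\rho$ ranges over the permutations of $[1:n]\setminus(\mathcal V\cup\{a,m\})$ with $n-k-2$ cycles; the empty permutation has no cycles and weight one. By (7), the right-hand side of (8) is nonnegative.

Finally, if $A$ is strictly TP2, then $B_{aa}>0$. The terms of (4) with $P$ empty then show that $\Delta(\mathcal V)>0$ for every $\mathcal V$. Taking $|\mathcal V|=k$ and $\rho$ equal to the identity gives a positive term in (8). ■

Averaging Lemma 2 over the order statistics of the data yields our main result.

**Theorem 1.** *In the model (1), for all $\mathbf y$, $\tau\in\mathcal R_n$ and $\ell\ge0$,*

$$p_{\mathbf y}(\tau,\mathsf d_C,\ell)\le p_{\mathbf y}(\mathbf{r_y},\mathsf d_C,\ell).\tag{9}$$

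*Consequently, every decoder $\phi$ satisfies*

$$P_e(\phi_{\rm lin},\mathsf d_C,\ell)\le P_e(\phi,\mathsf d_C,\ell).\tag{10}$$

*For Gaussian noise and $\ell<n-1$, equality holds in (10) only if $\phi(\mathbf Y)=\mathbf{r_Y}$ almost surely.*

*Proof:* Write $\tau=c\,\mathbf{r_y}$. Conjugate permutations have the same number of cycles, so $\mathsf d_C(\pi\mathbf{r_y},c\,\mathbf{r_y})=\mathsf d_C(\pi,c)$. Summing (2) over the ball gives

$$p_{\mathbf y}(\tau,\mathsf d_C,\ell)=\frac{\mathbb E\big[W_{A^{\mathbf y,\mathbf S}}(c,\lfloor\ell\rfloor)\big]}{n!\,f_{\mathbf Y}(\mathbf y)}.$$

By Lemma 2, the choice $c=\mathrm{id}$ maximizes the quantity inside the expectation for every value of $\mathbf S$. This proves (9), and (10) follows from (3). For Gaussian noise and $\ell<n-1$, Lemma 2 makes (9) strict whenever $\tau\ne\mathbf{r_y}$, which gives the last claim. ■

**Remark 1.** *Independence of the noise entries cannot be replaced by isotropy. Let $\mathbf X$ be a uniformly random arrangement of $(-1,0,1)$, and let $\mathbf N$ be uniform on the centered Euclidean ball of radius $\sqrt7$. This noise is log-concave, and its likelihood is decreasing in transposition, so the theory of [4], [5] applies. The squared distances from $\mathbf y=(-1,0,1)$ to the six arrangements are $0,2,2,6,6,8$. Near this $\mathbf y$, the posterior is thus uniform on $\mathcal R_3\setminus\{(3,2,1)\}$. The Cayley ball of radius one has mass $3/5$ around $\mathbf{r_y}$, but mass $4/5$ around $(2,1,3)$.*

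**Remark 2.** *The proof works separately for each value of $\mathbf S$, and uses only the TP2 property. Sorting therefore remains optimal if the decoder is told the unordered data values, as in planted matching, and for every memoryless channel with a monotone likelihood ratio.*

**Remark 3.** *Lemma 2 also gives an inequality for the $\alpha$-permanent $\operatorname{per}_\alpha(A)=\sum_\pi\alpha^{\mathrm{cyc}(\pi)}A(\pi)$. If $A^c_{ij}=A_{i,c(j)}$, then summation by parts gives*

$$\operatorname{per}_\alpha(A^c)=\alpha\operatorname{per}_1(A)+(\alpha-1)\sum_{k=0}^{n-2}\alpha^{n-k-1}W_A(c,k).$$

*Thus, permuting the columns of a TP2 matrix cannot increase its $\alpha$-permanent if $\alpha\ge1$, and cannot decrease it if $0\le\alpha\le1$.*

## IV. Optimality of $\phi_{\rm lin}$ versus $\mathsf d$

We now show that Theorem 1 singles out the Cayley distance. One family of posteriors rules out all the other cycle-additive metrics.

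**Definition 4.** *For $\mathcal T\subseteq[1:n-1]$, cut $[1:n]$ into consecutive blocks after each element of $\mathcal T$. Let $\pi_{\mathcal T}$ map the last element of each block to the first, and every other $i$ to $i+1$. Let $\mathcal H_n$ be the set of these $2^{n-1}$ permutations, and let $\gamma=\pi_\emptyset=(2,3,\dots,n,1)$.*

The two facts that we need are collected in the next lemma, which is proved in Appendix A.

**Lemma 3.** *(a) The permutation $\gamma^{-1}\pi_{\mathcal T}$ consists of one cycle of length $|\mathcal T|+1$ and of fixed points.*

*(b) Assume Gaussian noise, and let $\epsilon>0$. There exist a strictly increasing $\mathbf s\in\mathbb R^n$ and a nonempty open set $\mathcal O$ of strictly increasing vectors with the following property. If $\mathbf X$ is a uniformly random arrangement of $\mathbf s$ and $\mathbf y\in\mathcal O$, then the posterior of $\mathbf{r_X}$ is within $\epsilon$, in total variation, of the uniform distribution on $\mathcal H_n$.*

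**Example 2.** *For $n=4$, the Hamming distances from the elements of $\mathcal H_4$ to $\mathrm{id}$ and to $\gamma$ are as follows.*

| $\pi$ | 1234 | 2134 | 1324 | 1243 | 2314 | 1342 | 2143 | 2341 |
|---|---|---|---|---|---|---|---|---|
| $\mathsf d_H(\pi,\mathrm{id})$ | 0 | 2 | 2 | 2 | 3 | 3 | 4 | 4 |
| $\mathsf d_H(\pi,\gamma)$ | 4 | 3 | 3 | 3 | 2 | 2 | 2 | 0 |

*With $\ell=3$ and $\mathbf y\in\mathcal O$, sorting succeeds with probability close to $6/8$, whereas $\gamma$ succeeds with probability close to $7/8$.*

**Theorem 2.** *Assume Gaussian noise, and let $\mathsf d_w$ be a cycle-additive metric. Then $\phi_{\rm lin}$ is optimal for all $n$, all $\ell$ and all exchangeable $\mathbf X$ if and only if $\mathsf d_w$ is a multiple of $\mathsf d_C$. If it is not such a multiple, then:*

1. *Some $k\ge2$ satisfies $w(k+1)<w(k)+w(2)$. For each such $k$ and each $n\ge k+2$, there is an exchangeable $\mathbf X$ for which $\phi_{\rm lin}$ is not optimal at $\ell=w(k+1)$.*
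2. *There is a sequence of dimensions, exchangeable data vectors, thresholds $\ell_K$ and decoders $\phi_K$ along which*

$$P_e(\phi_{\rm lin},\mathsf d_w,\ell_K)\to1\qquad\text{and}\qquad P_e(\phi_K,\mathsf d_w,\ell_K)\to0.$$

*Proof:* Multiples of $\mathsf d_C$ are covered by Theorem 1, so suppose that $\mathsf d_w$ is not one. A cycle of length $p+q-1$ is the product of a cycle of length $p$ and a cycle of length $q$. The triangle inequality thus gives

$$w(p+q-1)\le w(p)+w(q).\tag{11}$$

If $w(k+1)=w(k)+w(2)$ for all $k\ge2$, then $w(k)=(k-1)w(2)$, which we have excluded. Hence a value of $k$ as in part 1 exists. Fix such a $k$, and let $n\ge k+2$.

Let $k_1,\dots,k_{|\mathcal T|+1}$ be the block lengths of $\pi_{\mathcal T}$, and let $\mathcal T^c=[1:n-1]\setminus\mathcal T$. We have

$$
\begin{aligned}
\mathsf d_w(\pi_{\mathcal T},\mathrm{id})&=\sum_jw(k_j)\overset{(a)}{\ge}w\Big(1+\sum_j(k_j-1)\Big)\\
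&=w(|\mathcal T^c|+1)\overset{(b)}{=}\mathsf d_w(\pi_{\mathcal T^c},\gamma),
\end{aligned}\tag{12}
$$

where (a) applies (11) repeatedly, and (b) uses Lemma 3(a). For the block lengths $k,2,1,\dots,1$, the two ends of (12) are $w(k)+w(2)$ and $w(k+1)$, so the inequality is strict.

The map $\mathcal T\mapsto\mathcal T^c$ is a bijection. Under the uniform distribution on $\mathcal H_n$, the ball of radius $w(k+1)$ therefore has strictly more mass around $\gamma$ than around $\mathrm{id}$. The mean distance to $\gamma$ is also strictly smaller than the mean distance to $\mathrm{id}$. For small enough $\epsilon$ in Lemma 3(b), both comparisons hold for the posterior at every $\mathbf y\in\mathcal O$.

Let $\psi(\mathbf y)=\gamma$ on $\mathcal O$, and $\psi(\mathbf y)=\mathbf{r_y}$ elsewhere. Since $\Pr(\mathbf Y\in\mathcal O)>0$, (3) proves part 1. Moreover,

$$\mu_1:=\mathbb E\big[\mathsf d_w(\mathbf{r_X},\psi(\mathbf Y))\big]<\mu_0:=\mathbb E\big[\mathsf d_w(\mathbf{r_X},\mathbf{r_Y})\big].$$

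For part 2, keep $n$, $\mathbf s$ and $\psi$ fixed. Given $K$, let $L=s_n-s_1+2K$. Take as data a uniformly random arrangement of the $nK$ numbers $s_j+uL$, where $j\in[1:n]$ and $u\in\{0,\dots,K-1\}$. List the entries with a given $u$ in the order of their indices, and subtract $uL$. Together with their noise entries, these $K$ groups are i.i.d. copies of the $n$-dimensional model above.

The decoder $\phi_K$ cuts the sorted observations into $K$ consecutive batches of size $n$. For batch $u$, it lists the observations in index order, subtracts $uL$, applies $\psi$, and adds $un$ to the resulting ranks.

With probability at least $1-2nKe^{-K^2/(2\sigma^2)}$, all noise entries are smaller than $K$ in absolute value. On this event, the batches coincide with the groups. By cycle-additivity, the distortions of $\phi_K$ and $\phi_{\rm lin}$ then agree with sums of $K$ bounded i.i.d. variables, with means $\mu_1$ and $\mu_0$, respectively. The weak law of large numbers proves part 2 with $\ell_K=K(\mu_0+\mu_1)/2$. ■

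Our last two results concern the Hamming distance. The first gives the exact range in which the assertion of [1, Theorem 1] holds for it.

**Corollary 1.** *Assume Gaussian noise, and let $\ell\ge0$ be an integer. Then $\phi_{\rm lin}$ minimizes $P_e(\cdot,\mathsf d_H,\ell)$ for every exchangeable $\mathbf X\in\mathbb R^n$ if and only if $\ell\le2$ or $\ell\ge n$.*

*Proof:* Hamming balls of radius $0$, $1$ and $2$ are Cayley balls of radius $0$, $0$ and $1$, so Theorem 1 applies to them. For $\ell\ge n$, no decoder errs. For $3\le\ell\le n-1$, apply part 1 of Theorem 2 with $k=\ell-1$. ■

**Corollary 2.** *In the model (1), for all $\mathbf y$, all $\tau\in\mathcal R_n$ and every integer $\ell\ge2$,*

$$p_{\mathbf y}(\tau,\mathsf d_H,\ell)\le p_{\mathbf y}(\mathbf{r_y},\mathsf d_H,2\ell-2).\tag{13}$$

*Consequently, every decoder $\phi$ satisfies*

$$P_e(\phi_{\rm lin},\mathsf d_H,2\ell-2)\le P_e(\phi,\mathsf d_H,\ell).\tag{14}$$

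*For each $\ell\geq 2$ and all large $n$, the radius $2\ell-2$ in (13) cannot be reduced, even for Gaussian noise.*

*Proof:* A cycle of length $k\ge2$ contributes $k-1$ to $\mathsf d_C$ and $k$ to $\mathsf d_H$. Distinct rankings therefore satisfy $\mathsf d_C+1\le\mathsf d_H\le2\mathsf d_C$. Using (9) in the middle step, we get

$$p_{\mathbf y}(\tau,\mathsf d_H,\ell)\le p_{\mathbf y}(\tau,\mathsf d_C,\ell-1)\le p_{\mathbf y}(\mathbf{r_y},\mathsf d_C,\ell-1)\le p_{\mathbf y}(\mathbf{r_y},\mathsf d_H,2\ell-2).$$

This proves (13), and (14) follows from (3).

By Lemma 3(a), at least $\binom{n-1}{\ell-1}$ elements of $\mathcal H_n$ are within Hamming distance $\ell$ of $\gamma$. An element within distance $2\ell-3$ of $\mathrm{id}$ has at most $\ell-2$ blocks of length two or more. Each such block is specified by its first element and by its length, which is less than $2\ell$. There are thus at most $(1+2\ell n)^{\ell-2}$ such elements. For large $n$, this is smaller than $\binom{n-1}{\ell-1}$. By Lemma 3(b), (13) then fails with $2\ell-3$ in place of $2\ell-2$. ■

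**Remark 4.** *The sharpness in Corollary 2 concerns the conditional inequality (13). We do not claim that $2\ell-2$ is the smallest radius in the averaged inequality (14).*

## Appendix A
## Proof of Lemma 3

For (a), write $\mathcal T=\{t_1<\dots<t_q\}$, and set $t_0=0$ and $t_{q+1}=n$. The permutations $\pi_{\mathcal T}$ and $\gamma$ agree outside $\mathcal T\cup\{n\}$, and $\pi_{\mathcal T}(t_j)=t_{j-1}+1$. Hence $\gamma^{-1}\pi_{\mathcal T}$ maps $t_j$ to $t_{j-1}$ for $j\ge2$, maps $t_1$ to $t_{q+1}$, and fixes all other points. This is a single cycle of length $q+1$.

For (b), let $R>1$ and choose

$$s_j=\sigma R^{2j},\qquad y_i=-\sigma R^{-2i-3}.$$

Both vectors are strictly increasing, so $\mathbf{r_y}=\mathrm{id}$. Up to factors that depend only on $i$ or only on $j$, the Gaussian density $f(y_i-s_j)$ equals $\exp(y_is_j/\sigma^2)$. By (2),

$$\Pr(\mathbf{r_X}=\pi\mid\mathbf Y=\mathbf y)\ \propto\ \prod_{i=1}^n\exp\big(-R^{2(\pi(i)-i)-3}\big).$$

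As $R\to\infty$, this product tends to one if $\pi(i)\le i+1$ for all $i$, and to zero otherwise.

The permutations that satisfy these constraints are exactly those in $\mathcal H_n$. Every $\pi_{\mathcal T}$ satisfies them. Conversely, given such a $\pi$, let $t_1$ be the first index with $\pi(t_1)\ne t_1+1$. Then $\pi(t_1)\le t_1$, and the values $2,\dots,t_1$ are already taken, so $\pi(t_1)=1$. Repeating the argument on $\{t_1+1,\dots,n\}$ shows that $\pi\in\mathcal H_n$.

The posterior thus converges to the uniform distribution on $\mathcal H_n$. Fix $R$ so that the total variation distance is less than $\epsilon$. The posterior is continuous in the observation, so we may take $\mathcal O$ to be a small neighborhood of $\mathbf y$. ■

## References

[1] M. Jeong, M. Cardone, and A. Dytso, "On the ranking recovery from noisy observations up to a distortion," in *Proc. IEEE International Symposium on Information Theory (ISIT)*, 2022.

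[2] M. Jeong, A. Dytso, M. Cardone, and H. V. Poor, "Recovering data permutations from noisy observations: The linear regime," *IEEE Journal on Selected Areas in Information Theory*, vol. 1, no. 3, pp. 854–869, 2020.

[3] M. Jeong, A. Dytso, and M. Cardone, "Retrieving data permutations from noisy observations: High and low noise asymptotics," in *Proc. IEEE International Symposium on Information Theory (ISIT)*, 2021.

[4] M. L. Eaton, "Some optimum properties of ranking procedures," *The Annals of Mathematical Statistics*, vol. 38, pp. 124–137, 1967.

[5] M. Hollander, F. Proschan, and J. Sethuraman, "Functions decreasing in transposition and their applications in ranking problems," *The Annals of Statistics*, vol. 5, pp. 722–733, 1977.

[6] F. Gaffi, N. Josephs, and L. Lin, "Exchangeable random permutations with an application to Bayesian graph matching," *arXiv:2602.01993*, 2026.

[7] Z. Fan, T. L. H. Wee, and K. Y. Yang, "Bayesian inference of planted matchings: Local posterior approximation and infinite-volume limit," *arXiv:2603.08542*, 2026.

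[8] B. Drake, S. Gerrish, and M. Skandera, "Two new criteria for comparison in the Bruhat order," *Electronic Journal of Combinatorics*, vol. 11, Note 6, 2004.

[9] M. Skandera and D. Soskin, "Permanental inequalities for totally positive matrices," *arXiv:2406.00963*, 2024.

[10] M. Dworkin, "Factorization of the cover polynomial," *Journal of Combinatorial Theory, Series B*, vol. 71, pp. 17–53, 1997.

[11] P. Diaconis, R. Graham, and S. P. Holmes, "Statistical problems involving permutations with restricted positions," in *State of the Art in Probability and Statistics*. Institute of Mathematical Statistics, 2001, pp. 195–222.

[12] W. Linz and C. Yan, "Derangements on a Ferrers board," *Discrete Mathematics, Algorithms and Applications*, vol. 7, 2015.

[13] S. Karlin and J. McGregor, "Coincidence probabilities," *Pacific Journal of Mathematics*, vol. 9, pp. 1141–1164, 1959.

[14] I. Gessel and G. Viennot, "Binomial determinants, paths, and hook length formulae," *Advances in Mathematics*, vol. 58, pp. 300–321, 1985.

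[15] P. Diaconis, *Group Representations in Probability and Statistics*. Institute of Mathematical Statistics, 1988.
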